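# ASYNCHRONOUS BISECTION AND THE EXCHANGE COMPLEXITY OF COMPLEMENTARITY PROBLEMS WITH H-MATRICES

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the number of exchanges of information needed to solve a linear complementarity problem whose matrix is an H-matrix with positive diagonal elements. The unknowns are split into blocks, held by processors and coupled only through an interface held by a host. Local computation is not counted. We construct a totally asynchronous method in which the processors send Schur complements once, and afterwards only interface vectors. With exact subproblem solves, it halves a guaranteed error bound in every epoch, whatever the order and conditioning of the matrix, the partition, and the number of processors. The method also admits separable convex terms.

The factor 1/2 is best possible in two senses. For the linear complementarity problem itself, it cannot be improved by evaluating the local interface maps and their derivatives, even at exponentially many points per exchange. When piecewise linear convex terms are admitted, it cannot be improved by any protocol whose messages have length polynomial in the size of the interface, even for symmetric M-matrices.

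*Key words:* Linear complementarity problem, H-matrix, Asynchronous iteration, Schur complement, Communication complexity.

## 1. Introduction

For $M=(m_{kj})\in R^{n\times n}$ and $q\in R^n$, the Linear Complementarity Problem (LCP) asks for a vector $z$ with

$$z\ge0,\qquad Mz+q\ge0,\qquad z^T(Mz+q)=0.\tag{1.1}$$

Throughout, $M$ is an H-matrix with positive diagonal elements, briefly an $H_+$-matrix. We also treat the problem

$$0\in(Mz+q)_k+\partial\psi_k(z_k),\qquad k=1,\dots,n,\tag{1.2}$$

with closed proper convex functions $\psi_k$. It reduces to (1.1) when each $\psi_k$ is the indicator function of $[0,\infty)$, and it includes two-sided bounds and friction or $\ell_1$ terms.

Following Bai and Evans [4], Bai and Huang [5] designed relaxation methods for (1.1) in which processors communicate with a host asynchronously. Their stated aims were to make exchanges of information less frequent and to avoid waiting. They proved convergence under unbounded delays. Their convergence factor, however, tends to 1 with the spectral radius of the absolute Jacobi matrix, as is usual for asynchronous iterations [10]. This leaves the question behind their design: *how few exchanges are needed, and can that number be reached without synchronization?*

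For a linear system one exchange is enough, since each processor can eliminate its own unknowns and send a Schur complement. For the LCP the result of the elimination depends on the unknown active set.

The bounds known to us for (1.1) depend on the conditioning, the dimension or the geometry. Subspace correction methods have been analyzed for elliptic obstacle problems by Tai [19], among others, and Park [18] showed that the mesh dependence of the bounds for monotone multigrid is sharp. An interior point step can be carried out with one exchange of fresh Schur complements, but the step counts of Vladu [21] and of Ma, Végh and Vladu [12] grow like a power of $n$. The fixed-point algorithm of Chen, Li and Yannakakis [7], applied on the interface, has a bound polynomial in the size of the interface. Chen, Peng and Wang [6] obtain nearly linear sequential time for graph Laplacians. Asynchronous substructuring of linear systems is studied in [13], and the communication complexity of convex problems in [2, 3, 20].

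In this paper we prove the following.

1. For every problem (1.2) and every partition into blocks and an interface, an asynchronous method with exact subproblem solves divides an initial error bound, in a suitable weighted maximum norm, by $2^\nu$ in $\nu$ epochs (Theorem 4.1). An epoch is a period in which every processor completes one exchange. Only the first messages contain matrices. Delays may be unbounded, and vectors may be read and delivered in pieces, as in [5].
2. For the LCP, no method based on evaluating the local interface maps guarantees a smaller factor than $2^{-R}$ after $R$ exchanges. This holds even with derivatives, randomization and exponentially many evaluations per exchange (Theorem 5.1).
3. For (1.2) with a symmetric M-matrix and piecewise linear $\psi_k$, the same holds for *all* protocols with messages of length polynomial in the size of the interface (Theorem 5.2).

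Thus, in these two models, the best worst-case reduction after $R$ exchanges is exactly that of bisection on a line. For (1.1) with arbitrary messages we prove only a weaker lower bound (Theorem 5.3). We count exchanges, and make no claim of optimal arithmetic cost.

The method uses the Schur complement of the *unconstrained* problem and confines each step to half the current error bound. Its analysis rests on Lemma 4.1, which controls the effect of ignoring the active set. Enclosures and error bounds for $H_+$-matrix problems appear in [1, 8], and maximum norm trust regions in [9, 11]. The lower bounds use Nemirovski's idea of hidden directions [15], and the pointer chasing argument and polynomial designs of Nisan and Wigderson [16, 17].

## 2. Preliminaries

Inequalities, absolute values, maxima and positive parts $(\cdot)_+$ are taken componentwise. The vector of ones is $\mathbf 1$, and $[\,\cdot\,]$ is 1 if the enclosed statement is true and 0 otherwise. Put

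$$D=diag(M),\qquad B=I-D^{-1}M,\qquad c=-D^{-1}q.$$

The $H_+$-property means that $D$ has positive diagonal and $\rho(|B|)<1$.

We call a map $P$ a *diagonal resolvent* if $P(z)_k=P_k(z_k)$, where each $P_k:R\to R$ is nondecreasing and has Lipschitz constant at most 1. Problem (1.2) is equivalent to

$$z=P(Bz+c),\tag{2.1}$$

where $P_k$ is the proximal map of $\psi_k/m_{kk}$. For the LCP, $P(z)=z_+$; see [14]. We also write $P$ for the restriction of $P$ to any set of indices.

**Lemma 2.1.** *Let $C\ge0$ and $\rho(C)<1$.*

(1) *If $|A|\le C$ and $P$ is a diagonal resolvent, then $z=P(Az+h)$ has exactly one solution.*

(2) *If $e\le\max\{d,Ce+h\}$ and $d\ge Cd+h$, then $e\le d$.*

*Proof.* The map in (1) is a contraction in the maximum norm weighted by $(I-C)^{-1}\mathbf 1$. In (2) we have $e-d\le\max\{0,C(e-d)\}$, hence $(e-d)_+\le C(e-d)_+$. Iterating gives $(e-d)_+=0$. ∎

In particular, (2.1) has a unique solution $z^*$.

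**Lemma 2.2.** *For a diagonal resolvent $P$ and vectors $a,a',d$,*

$$|P(a)+d-P(a')|\le\max\{|d|,\ |a+d-a'|\}.$$

*Proof.* We have $P_k(a_k)-P_k(a_k')=\theta(a_k-a'_k)$ for some $\theta\in[0,1]$. Hence the $k$-th entry of $P(a)+d-P(a')$ equals $(1-\theta)d_k+\theta(a_k+d_k-a'_k)$. ∎

## 3. Establishment of the Method

Partition $\{1,\dots,n\}$ into blocks $J_1,\dots,J_\alpha$ and an interface $\Gamma$, so that $m_{kj}=0$ whenever $k$ and $j$ lie in different blocks. Any partition takes this form once the unknowns coupled across its parts are moved into $\Gamma$. Subscripts $i$ and $\Gamma$ denote the corresponding submatrices and subvectors. Processor $i$ knows $B_{ii},B_{i\Gamma},B_{\Gamma i},c_i$ and $P$ on $J_i$. The host knows $B_{\Gamma\Gamma},c_\Gamma$ and $P$ on $\Gamma$.

For $x\in R^\Gamma$, let $y^i(x)$ be the solution of the local problem

$$y=P(B_{ii}y+B_{i\Gamma}x+c_i).\tag{3.1}$$

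With $x^*=z^*_\Gamma$, the restriction of $z^*$ to $J_i$ is $y^i(x^*)$. Introduce the matrices

$$\begin{aligned}H_i&=(I-B_{ii})^{-1}B_{i\Gamma},& K_i&=B_{\Gamma i}H_i,& K&=B_{\Gamma\Gamma}+\sum_iK_i,\\ \hat H_i&=(I-|B_{ii}|)^{-1}|B_{i\Gamma}|,& \hat K_i&=|B_{\Gamma i}|\hat H_i,& \hat K&=|B_{\Gamma\Gamma}|+\sum_i\hat K_i.\end{aligned}$$

Thus $I-K$ and $I-\hat K$ are the Schur complements of $I-B$ and $I-|B|$. They depend neither on $q$ nor on $P$. The Neumann series gives $|H_i|\le\hat H_i$ and $|K|\le\hat K$.

We call $v\in R^\Gamma$ *admissible* if $v\ge\hat Kv$. If $V\in R^n$ satisfies $V\ge|B|V$, then

$$\hat H_iV_\Gamma\le V_i,\qquad \hat KV_\Gamma\le(|B|V)_\Gamma,\tag{3.2}$$

so $V_\Gamma$ is admissible. The choice $V=(I-|B|)^{-1}\mathbf 1$ shows that $\rho(\hat K)<1$, and therefore admissible vectors are nonnegative. If $\|B\|_\infty\le1$, then $\mathbf 1$ is admissible.

The *report* of processor $i$ at $x$ is

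$$r^i(x)=B_{\Gamma i}\,y^i(x)-K_ix.\tag{3.3}$$

It involves only the interface unknowns coupled with $J_i$. The interface rows of (2.1) read

$$x^*=P\Big(Kx^*+c_\Gamma+\sum_ir^i(x^*)\Big).\tag{3.4}$$

At its steps $p=0,1,\dots$ the host holds a centre $x^p$ and a radius $t^p$, both in $R^\Gamma$. Step 0 is made when every processor has delivered $K_i$, $\hat K_i$ and $r^i(x^0)$. After that nobody waits. A processor reads components of the centre at arbitrary times, solves (3.1), and sends some or all entries of its report, with time stamps.

Let $r^{i,p}_j$ be the value of the $j$-th entry of the $i$-th report held at step $p$. Let $s_k(p)\in\{0,\dots,p\}$ be the oldest time stamp of the $k$-th component used in these values, or $p$ if there is none. Our assumptions are:

(a) $r^{i,p}_j=r^i_j(x^{i,j,p})$, where each component $x^{i,j,p}_k$ equals $x^s_k$ for some $s$ with $s_k(p)\le s\le p$;

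(b) $s_k(p)\to\infty$ as $p\to\infty$, for every $k\in\Gamma$.

**Method (asynchronous bisection).** Let $|x^0-x^*|\le t^0$, and let $\eta\ge0$ be a tolerance vector. For $p=0,1,\dots$ the host does the following.

1. It sets $\bar t^{\,p}_k=t_k^{s_k(p)}$ and solves
$$\delta^p=\max\{\tfrac12\bar t^{\,p},\ \hat K\delta^p\}.\tag{3.5}$$

2. It forms the bounds
$$\underline\xi^p_k=\max_{s_k(p)\le s\le p}x^s_k-\delta_k^p,\qquad \overline\xi^p_k=\min_{s_k(p)\le s\le p}x^s_k+\delta^p_k.\tag{3.6}$$

3. With $\Pi^p$ the projection onto the box with these bounds, it solves
$$\xi^p=\Pi^pP\Big(K\xi^p+c_\Gamma+\sum_ir^{i,p}+\zeta^p\Big),\qquad|\zeta^p|\le\eta.\tag{3.7}$$

4. With $\sigma=(I-\hat K)^{-1}\eta$, it takes $x^{p+1}$ and $t^{p+1}$ to be the centre and radius of the box
$$\{x:\ |x-x^p|\le t^p,\ \ |x-\xi^p|\le\delta^p+\sigma\}.\tag{3.8}$$

The vector $\zeta^p$ is arbitrary within its bound. It accounts for rounded reports, and for solving (3.1) and (3.7) by finitely many relaxation sweeps. For exact computation, $\eta=\sigma=0$.

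The projection $\Pi^p$ cannot be omitted. Suppose there is one interface unknown, which is positive, and that all local constraints remain active near the solution. The unprojected step then multiplies a small error by $-K/(1-K)$, and $K$ may be arbitrarily close to 1.

## 4. Convergence Theories

In (3.7) the host replaces $y^i(\xi)$ by the prediction $y^i(x)+H_i(\xi-x)$, which ignores the local constraints. The next lemma shows that the error of this prediction is governed by the *maximum* of the interface error and the step, rather than by their sum.

**Lemma 4.1.** *For all $x,\xi\in R^\Gamma$ and all $i$,*

$$|y^i(x)+H_i(\xi-x)-y^i(x^*)|\le\hat H_i\max\{|\xi-x^*|,\ |\xi-x|\}.\tag{4.1}$$

*Proof.* Let $u$ be the maximum on the right. Put $d=H_i(\xi-x)$ and $f=y^i(x)+d-y^i(x^*)$. Then

$$d=B_{ii}d+B_{i\Gamma}(\xi-x),\qquad |d|\le\hat H_iu.$$

Let $a$ and $a'$ be the arguments of $P$ in (3.1) for $x$ and $x^*$, respectively. Then

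$$f=P(a)+d-P(a'),\qquad a+d-a'=B_{ii}f+B_{i\Gamma}(\xi-x^*).$$

Lemma 2.2 gives

$$|f|\le\max\{\hat H_iu,\ |B_{ii}||f|+|B_{i\Gamma}|u\}.$$

Since $\hat H_iu=|B_{ii}|\hat H_iu+|B_{i\Gamma}|u$, Lemma 2.1(2) yields $|f|\le\hat H_iu$. ∎

Taking $\xi=x$, we obtain

$$|y^i(x)-y^i(x^*)|\le\hat H_i|x-x^*|.\tag{4.2}$$

This supplies an initial radius when none is known. Let $\varrho=|x^0-P(Kx^0+c_\Gamma+\sum_ir^i(x^0))|$. By (3.4) and (4.2), $|x^0-x^*|\le\varrho+\hat K|x^0-x^*|$. Hence $t^0=(I-\hat K)^{-1}\varrho$ is a valid and admissible radius, and it costs no further exchange.

Define the epochs by

$$m_0=0,\qquad m_{\nu+1}=1+\min\{p:\ s_k(p)\ge m_\nu\text{ for all }k\in\Gamma\}.$$

These numbers are finite by (b). In a synchronous run, $s_k(p)=p$ and $m_\nu=\nu$.

**Theorem 4.1.** *Let $M$ be an $H_+$-matrix, let $P$ be a diagonal resolvent, and let (a) and (b) hold. Let $|x^0-x^*|\le t^0\le v$ with $v$ admissible. Then the Method is well defined, and*

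$$|x^p-x^*|\le t^p\le2^{-\nu}v+2\sigma\qquad\text{for all }p\ge m_\nu.\tag{4.3}$$

*If $\eta=0$ and $v=V_\Gamma$ with $V\ge|B|V$, then the vector $z^p$ formed from $x^p$ and the $y^i(x^p)$ satisfies $|z^p-z^*|\le2^{-\nu}V$ for $p\ge m_\nu$.*

*Proof.* We first show by induction that the boxes $\{|x-x^s|\le t^s\}$ are nested and contain $x^*$. Assume this for $s\le p$, and omit the index $p$ from $\bar t,\delta,\xi,\Pi$ and the bounds (3.6).

Equation (3.5) has a unique solution by Lemma 2.1(1), and this solution is admissible. If $s_k(p)\le s\le s'\le p$, then nestedness gives

$$|x^{s'}_k-x^s_k|\le t^s_k\le\bar t_k\le2\delta_k,\qquad |x^*_k-x^s_k|\le2\delta_k.$$

Therefore

$$\underline\xi\le\overline\xi,\qquad\underline\xi\le x^*+\delta,\qquad\overline\xi\ge x^*-\delta.\tag{4.4}$$

In particular $\Pi$ is defined. Since $\Pi P$ is a diagonal resolvent, (3.7) has a unique solution for each $\zeta^p$. For every vector $a$ we have $\min\{a,\overline\xi\}\le\Pi a\le\max\{a,\underline\xi\}$, so (4.4) implies

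$$|\Pi a-x^*|\le\max\{\delta,\ |a-x^*|\}.\tag{4.5}$$

Put $e=\max\{|\xi-x^*|,\delta\}$. By (a) and (3.6), $|\xi-x^{i,j,p}|\le\delta$ for all $i$ and $j$. The $j$-th entries of the arguments of $P$ in (3.7) and (3.4) differ by

$$\big(B_{\Gamma\Gamma}(\xi-x^*)\big)_j+\sum_i\Big(B_{\Gamma i}\big(y^i(x^{i,j,p})+H_i(\xi-x^{i,j,p})-y^i(x^*)\big)\Big)_j+\zeta^p_j.$$

By Lemma 4.1, this is at most $(\hat Ke+\eta)_j$ in absolute value. The Lipschitz property of $P$ and (4.5) now give

$$e\le\max\{\delta,\hat Ke+\eta\}\le\max\{\delta+\sigma,\hat Ke+\eta\}.$$

Since $\delta+\sigma\ge\hat K(\delta+\sigma)+\eta$, Lemma 2.1(2) yields $e\le\delta+\sigma$. Thus $x^*$ lies in the box (3.8), and the induction is complete.

By (3.8), $t^{p+1}\le\min\{t^p,\delta^p+\sigma\}$. If $u$ is admissible and $\bar t^{\,p}\le u$, then $\delta^p\le u/2$ by (3.5) and Lemma 2.1(2). Hence

$$u\text{ admissible and }\bar t^{\,p}\le u\quad\Longrightarrow\quad t^{p'}\le\tfrac12u+\sigma\ \text{ for all }p'>p.\tag{4.6}$$

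Estimate (4.3) holds for $\nu=0$. If it holds for $\nu$, apply (4.6) at $p=m_{\nu+1}-1$ with the admissible vector $u=2^{-\nu}v+2\sigma$. This gives (4.3) for $\nu+1$. The last assertion follows from (4.2) and (3.2). ∎

The radius is a vector, so a processor that stops does not prevent progress elsewhere. In the next theorem $\Gamma'$ may be taken to be the set of unknowns read by such processors.

**Theorem 4.2.** *Let $\Gamma'\subset\Gamma$, and assume the conditions of Theorem 4.1, with (b) required only for $k\notin\Gamma'$. Let $v'$ be admissible, with $\bar t^{\,p}_k\le v'_k$ for all $k\in\Gamma'$ and $p\ge p_0$. Put $m'_0=p_0$ and $m'_{\nu+1}=1+\min\{p\ge p_0: s_k(p)\ge m'_\nu\text{ for all }k\notin\Gamma'\}$. Then*

$$|x^p-x^*|\le t^p\le\tfrac12v'+2^{-\nu}v+2\sigma\qquad\text{for all }p\ge m'_\nu.$$

*Proof.* The enclosure property and (4.6) were proved without (b). The bound is clear for $\nu=0$. For the induction step, apply (4.6) at $p=m'_{\nu+1}-1$ with $u=v'+2^{-\nu}v+2\sigma$. ∎

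## 5. Optimality Theories

For lower bounds it suffices to consider synchronous runs. In one *exchange* the host sends a message to each processor, and each processor answers. After $R$ exchanges the host outputs a vector $\hat x$. Its *error* is $\|\hat x-x^*\|_\infty$.

A family of problems is *normalized* if its members share the partition, the data of the host and a vector $x^0$, and if they satisfy $\|B\|_\infty\le1$ and $\|x^0-x^*\|_\infty\le1$. By Theorem 4.1 with $v=\mathbf 1$ and $\eta=0$, the Method has error at most $2^{-R}$ after $R$ exchanges on every normalized family.

We first consider *evaluation methods*. Here the host knows all $K_i$ and $\hat K_i$. In each exchange it chooses at most $Q$ points of $R^\Gamma$, possibly at random. It is told the germ of every $r^i$ at each point, which includes the value and all generalized derivatives. The Method belongs to this class, as do semismooth Newton, Newton–Krylov and Anderson iterations for (3.4).

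**Theorem 5.1.** *Let $R\ge1$, $0<\varepsilon<2^{-R}$ and $\tau=(2^{-R}-\varepsilon)/2$. For every $m\ge1$ there is a normalized family of LCPs (1.1), with $H_+$-matrices and $|\Gamma|=(R+1)m$, with the following property. Every evaluation method with $R$ exchanges has, on some member, error greater than $\varepsilon$ with probability at least*

$$1-2^{-m}-2R^2Q\,e^{-\tau^2m/2}.$$

*Proof.* Choose $\beta_1,\dots,\beta_{R+1}\in\{-1,1\}^m$ independently and uniformly. The interface consists of vectors $X_1,\dots,X_{R+1}\in R^m$. One processor holds the remaining unknowns: a scalar $y_0$ and, for $1\le j\le R$, vectors $U_j,W_j$ and scalars $y_j^\pm$. The equations are

$$y_0=(1)_+,\qquad U_j=(X_j)_+,\qquad W_j=(2\cdot\mathbf 1-U_j)_+,\qquad y_j^\pm=\big(\pm\beta_j^T(\mathbf 1-W_j)/m-\tau\big)_+,$$

$$X_1=(\mathbf 1+y_0\beta_1)_+,\qquad X_{j+1}=\big(\mathbf 1+\tfrac12(y_j^++y_j^-)\beta_{j+1}\big)_+.$$

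They have the form $z=(Bz+c)_+$ with $|B|$ nilpotent and $\|B\|_\infty\le1$. The solution has $X_j=\mathbf 1+A_j\beta_j$, where $A_1=1$ and $A_{j+1}=(A_j-\tau)_+/2$. So the family is normalized with $x^0=\mathbf 1$, and $A_{R+1}\ge2^{-R}-\tau>\varepsilon$.

The linear responses of $y^+_j$ and $y_j^-$ cancel, so $K_1=0$. The matrix $\hat K_1$ does not depend on the $\beta_j$. At any interface point, the first block of the report is $\beta_1$, and block $j+1$ is

$$\tfrac12\big(|\beta_j^T(\mathbf 1-W_j)|/m-\tau\big)_+\,\beta_{j+1}.$$

Here $\mathbf 1-W_j$ has entries between $-1$ and $1$ and depends on the point alone.

Consider a modified run in which exchange $\nu$ is answered using the report map with blocks $\nu+1,\dots,R+1$ replaced by zero. This truncated map depends only on $\beta_1,\dots,\beta_\nu$. Hence the points chosen in exchange $\nu$ are independent of $\beta_\nu,\dots,\beta_{R+1}$. For each such point and each $j$ with $\nu\le j\le R$, Hoeffding's inequality shows that $|\beta_j^T(\mathbf 1-W_j)|\ge\tau m$ has probability at most $2e^{-\tau^2m/2}$.

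There are at most $R^2Q$ such events. If none occurs, then by continuity the discarded blocks vanish near every chosen point, and the true run coincides with the modified run. The output of the modified run is independent of $\beta_{R+1}$. An output with error at most $\varepsilon$ determines $\beta_{R+1}$, so the modified run succeeds with probability at most $2^{-m}$. This proves the bound on average over the family, and hence for some member. ∎

We now drop all restrictions on the content of the messages. In a *$b$-bit protocol*, the host may send anything, and each answer is a string of $b$ bits computed in any way. Shared randomness is allowed.

We need a form of the pointer chasing bound of [16], and include its proof. Let $\mathcal G$ be a set of $T$ elements, and fix $g_0\in\mathcal G$. Choose tables $\pi_1,\dots,\pi_R:\mathcal G\to\mathcal G$ and $\pi_{R+1}:\mathcal G\to\{0,1\}$ independently and uniformly. Put $g_j=\pi_j(g_{j-1})$. Processor 1 knows the tables of odd index, and processor 2 those of even index.

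**Lemma 5.1.** (*cf. [16]*) *After $R$ exchanges of a $b$-bit protocol, the host can guess $g_{R+1}$ with probability at most*

$$\tfrac12+R\sqrt{R(2b+\log_2T)/T}.$$

*Proof.* By fixing the random choices of the protocol, we may assume it deterministic. Let $Z_\nu$ consist of the answers in the first $\nu$ exchanges and of $g_0,\dots,g_\nu$. Given $Z_{\nu-1}$, each new item of $Z_\nu$ is a function of the input of one processor. By induction, the two inputs are conditionally independent given $Z_\nu$. Let $d_\nu$ be the expected total variation distance between the uniform law and the law of $g_{\nu+1}$ given $Z_\nu$. Then $d_0=0$.

For $1\le\nu\le R$, let $Y$ consist of $Z_{\nu-1}$ and the $\nu$-th answer of the owner of $\pi_{\nu+1}$. Let $\Delta_Y(g)\in[0,1]$ be the distance between the uniform law and the law of $\pi_{\nu+1}(g)$ given $Y$. Given $Y$, the rest of $Z_\nu$ depends only on the other processor's input, and so is independent of $\pi_{\nu+1}$. Thus $d_\nu=E\,\Delta_Y(g_\nu)$. By conditional independence, $g_\nu$ has the same law given $Y$ as given $Z_{\nu-1}$. Therefore

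$$d_\nu\le d_{\nu-1}+\frac1T\sum_gE\,\Delta_Y(g)\le d_{\nu-1}+\Big(\frac1T\sum_gI(\pi_{\nu+1}(g);Y)\Big)^{1/2}.$$

The last step uses the inequalities of Pinsker and Jensen, and $I$ is mutual information in bits. The values $\pi_{\nu+1}(g)$ are independent, so the last sum is at most the entropy of $Y$. This entropy is at most $R(2b+\log_2T)$. Finally, the probability of a correct guess is at most $\frac12+d_R$. ∎

To use the lemma, we must perform each lookup in a very large table at the cost of only a factor close to 2 in the size of the solution. The next construction does this.

**Theorem 5.2.** *Let $R\ge1$ and $0<\varepsilon<2^{-R}$. There are normalized families of problems (1.2), with two processors and arbitrarily large $|\Gamma|$, with the following properties.*

(1) *All members have the same vector $q$ and the same symmetric M-matrix $M$.*

(2) *$\psi_k(t)=\lambda_k(t-\tau_k)_+$ for $t\ge0$ and $\psi_k(t)=+\infty$ for $t<0$. Only the weights $\lambda_k\ge0$ vary within the family.*

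(3) *If $b\le\exp(|\Gamma|^{1/(4R+4)})$, then every $b$-bit protocol with $R$ exchanges has, on some member, error greater than $\varepsilon$ with probability at least $1/3$.*

*Proof.* Fix $\vartheta\in(0,\frac12)$ with $\vartheta^R>\varepsilon$, and let $\ell$ be a large prime. The symbol $o(1)$ refers to $\ell\to\infty$ and is uniform in the tables.

*Step 1: the set $\mathcal G$.* Let $\mathcal G$ be the set of graphs of the polynomials of degree at most $\sqrt\ell$ over the field $F_\ell$. Then $T\ge\ell^{\sqrt\ell}$. Each $g\in\mathcal G$ consists of $\ell$ points of $F_\ell^2$, and distinct graphs share at most $\sqrt\ell$ points. A point lies on $T/\ell$ graphs, and two points with different abscissas lie on $T/\ell^2$ graphs. Hence, for $a\in F_\ell^2$ and $g'\in\mathcal G$,

$$\sum_{g\ni a}|g\cap g'|=\frac T\ell\Big([a\in g']+1-\frac1\ell\Big).\tag{5.1}$$

*Step 2: the problem.* The interface is a rooted tree, with the root at level $R+1$ and the leaves at level 0. Each node of level $j\ge1$ has $\ell^2$ children, labelled by the points of $F_\ell^2$. Thus $|\Gamma|\le2\ell^{2R+2}$.

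For a node $k$ of level $j\in\{1,\dots,R\}$ with label $a$, put $\chi_k(g)=[a\in\pi_j(g)]$. For the root, put $\chi_k(g)=\pi_{R+1}(g)$. At every level $j\ge1$ write $\chi_k=\chi_k(g_{j-1})$, and for a leaf with label $a$ put $\chi_k=[a\in g_0]$. So a child $k'$ of a node of level $j$ has $\chi_{k'}=1$ exactly when its label lies in $g_{j-1}$.

For $0\le j\le R+1$ let $L_j=\vartheta^{j-1}$, $f_j=T^{-j}$ and $h_j=L_j-L_{j+1}$, where $L_{R+2}=0$. For $1\le j\le R+1$ define $\mu_j$ and $\gamma_j$ by

$$\mu_j=\frac{f_{j-1}}{2h_{j-1}}=\gamma_j\,\frac T\ell\Big(1-\frac1\ell\Big).$$

For each node $k$ of level $j\ge1$, do the following:

- join $k$ to each of its children by an edge of weight $\mu_j$;
- for each $g\in\mathcal G$, add an unknown $(k,g)$, and join it by edges of weight $\gamma_j$ to the $\ell$ children of $k$ with labels in $g$.

Let $M$ be the Laplacian of this weighted graph, with $f_{R+1}/h_{R+1}$ added to the diagonal entry of the root. The graph is connected, so $M$ is a nonsingular symmetric M-matrix, and $\|B\|_\infty\le1$.

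Set $q_k=\ell f_{j-1}-f_j$ at tree nodes of level $j\ge1$, $q_k=-f_0\chi_k$ at the leaves, and $q_{k,g}=0$. This vector does not depend on the tables. Finally, set $\lambda_k=\tau_k=0$ on the tree and, for $k$ of level $j\ge1$,

$$\lambda_{k,g}=f_j\big(1-\chi_k(g)\big),\qquad\tau_{k,g}=\tfrac12L_{j-1}.$$

The unknown $(k,g)$ belongs to the processor that knows $\pi_j$.

*Step 3: the solution.* For $k$ of level $j\ge1$, put

$$w_k=f_j(1-\chi_k),\qquad A_k=\frac{f_{j-1}-w_k/\ell}{2\mu_j}=h_{j-1}+o(1).$$

Define $z$ from the root downwards. Let $z_{\rm root}=h_{R+1}\chi_{\rm root}=\vartheta^Rg_{R+1}$. For the children $k'$ of $k$, and for $g\in\mathcal G$, let

$$z_{k'}=z_k+A_k\Big(\chi_{k'}+\frac1\ell\Big),\qquad z_{k,g}=z_k+A_k\frac{|g\cap g_{j-1}|+1}\ell-[g=g_{j-1}]\frac{w_k}{\ell\gamma_j}.\tag{5.2}$$

The first two terms of $z_{k,g}$ are the mean of $z$ over the neighbours of $(k,g)$. Hence

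$$(Mz+q)_{k,g}=-[g=g_{j-1}]\,\lambda_{k,g}.\tag{5.3}$$

Let $k'$ be a child of $k$ with label $a$. By (5.1), its edges to $k$ and to the unknowns $(k,g)$ contribute to $(Mz)_{k'}$ the amount

$$\begin{aligned}\mu_j(z_{k'}-z_k)+\gamma_j\sum_{g\ni a}(z_{k'}-z_{k,g})&=\mu_jA_k\Big(\chi_{k'}+\frac1\ell\Big)+\mu_jA_k\Big(\chi_{k'}-\frac1\ell\Big)+\frac{w_k\chi_{k'}}\ell\\&=f_{j-1}\chi_{k'}.\end{aligned}$$

In the same way, the added diagonal entry contributes $f_{R+1}\chi_{\rm root}$ at the root. The edges from $k$ to its children contribute $-2\ell\mu_jA_k=w_k-\ell f_{j-1}$ to $(Mz)_k$. So at a node of level $j\ge1$,

$$(Mz)_k=f_j\chi_k+w_k-\ell f_{j-1}=-q_k.$$

At a leaf, $(Mz)_k=f_0\chi_k=-q_k$ as well.

It remains to compare $z_{k,g}$ with its threshold. By (5.2), every node $k$ of level $j$ satisfies

$$0\le z_k\le h_j+\dots+h_{R+1}+o(1)=L_j+o(1).$$

For $g\ne g_{j-1}$ we have $|g\cap g_{j-1}|\le\sqrt\ell$. Hence, for large $\ell$,

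$$0\le z_{k,g}\le\vartheta L_{j-1}+o(1)<\tau_{k,g}.$$

For $g=g_{j-1}$ we use $w_k/(\ell\gamma_j)\le2h_{j-1}/\ell^2$ and obtain

$$z_{k,g}\ge h_{j-1}-o(1)=(1-\vartheta)L_{j-1}-o(1)>\tau_{k,g}.$$

Together with (5.3), this shows that $z$ satisfies (1.2). So $z=z^*$.

*Step 4: conclusion.* Let $x^0_k=\frac12$ at levels $j\ge1$, and $x_k^0=\frac12+h_0\chi_k$ at the leaves. Since $L_1=1$, we have $\|x^0-x^*\|_\infty\le\frac12+o(1)$. Multiplying $q$, $x^0$, the weights $\lambda$ and the thresholds $\tau$ by a common factor $2-o(1)$ scales the solution by that factor and normalizes the family.

The two possible values at the root then differ by $(2-o(1))\vartheta^R>2\varepsilon$. Thus an output with error at most $\varepsilon$ determines $g_{R+1}$. Since $b\le e^{2\sqrt\ell}=o(T)$, Lemma 5.1 bounds the probability of such an output by $\frac12+o(1)$ for random tables. This proves (3). ∎

The Method matches this bound within the same bit model. On these families $M$ is known to the host, and the reports are bounded independently of $\ell$. The matrix $(I-\hat K)^{-1}$ is a submatrix of $M^{-1}D$. The entries of $M^{-1}$ are bounded by resistances of paths to the ground, so $\|(I-\hat K)^{-1}\|_\infty\le T^{O(1)}$ for fixed $R$ and $\vartheta$. Hence $O(\log T)$ bits per entry make $\sigma$ smaller than any fixed tolerance. For large $\ell$, answers of $|\Gamma|^2$ bits therefore attain any fixed error above $2^{-R}$.

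Theorem 5.2 uses the additional kinks in the $\psi_k$. Without them we have the following weaker bound, which is close in spirit to the lower bound for linear programming in [3].

**Theorem 5.3.** *Let $b\ge R\ge1$. There is a normalized family of LCPs (1.1), with $H_+$-matrices, two processors and $|\Gamma|=R+1$, such that every $b$-bit protocol with $R$ exchanges has, on some member, error greater than $(7b)^{-8(R+2)}$ with probability at least $1/3$.*

*Proof.* Let $T=1000b^4$, $\mathcal G=\{1,\dots,T\}$ and $A_j=T^{-1}(2T^2)^{-j}$. Put $\pi_j(0)=\pi_j(-1)=0$ and

$$\kappa_{j,g}=\pi_j(g+1)-2\pi_j(g)+\pi_j(g-1),\qquad0\le g<T.$$

Then $|\kappa_{j,g}|\le2T$, and $\sum_g\kappa_{j,g}(g'-g)_+=\pi_j(g')$ for $g'\in\mathcal G$. With the constant $x_0=A_0g_0$, consider

$$y_{j,g}=(x_{j-1}-gA_{j-1})_+,\qquad x_j=\Big(\frac1{2T^2}\sum_{g=0}^{T-1}\kappa_{j,g}\,y_{j,g}\Big)_+,\qquad1\le j\le R+1.$$

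The unknowns $x_1,\dots,x_{R+1}$ form the interface, and $y_{j,g}$ belongs to the owner of $\pi_j$. Here $|B|$ is nilpotent and $\|B\|_\infty\le1$. The solution has $x_j=A_jg_j\in[0,1]$, so the family is normalized with initial vector zero.

Since $A_{R+1}/2>(2T^2)^{-(R+2)}\ge(7b)^{-8(R+2)}$, an output with error at most $(7b)^{-8(R+2)}$ determines $g_{R+1}$. As $2b+\log_2T\le16b$, Lemma 5.1 bounds its probability by $\frac12+\sqrt{16/1000}<\frac23$. ∎

We do not know whether long messages can improve on the factor $1/2$ for (1.1) itself, uniformly over all $H_+$-matrices. By Theorem 5.1, such messages would have to contain more than evaluations of the reports.

## 6. The Model Problem

The test problem of [5] has the five-point matrix on a grid of $\tilde n\times\tilde n$ points, with $n=\tilde n^2$. Here $\rho=\rho(|B|)=\cos(\pi/(\tilde n+1))$. The factors $|1-\omega|+\omega\rho$ in Theorem 4.3 of [5] are at least $\rho=1-O(1/n)$.

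Divide the grid into $\alpha$ strips, separated by $\alpha-1$ grid lines which form $\Gamma$. The first message of each processor contains two matrices of order at most $2\tilde n$, and these can be reused for every $q$. Each later report contains at most $2\tilde n$ numbers, apart from time stamps.

Since $\|B\|_\infty\le1$, constant radii are admissible. By Theorem 4.1, with exact subproblem solves, 24 epochs reduce any valid initial bound on the maximum error by the factor $2^{-24}<10^{-7}$. This holds for every $n$, $\alpha$ and $q$, and for all delays satisfying (a) and (b). These are proved counts, not measured timings. An epoch requires the solution of (3.1), (3.5) and (3.7), and so costs much more arithmetic than a relaxation sweep.
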